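# Smoothed Gap Enlargement: A Sharp Threshold for Efficiency in Stochastic Monotone Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaged stochastic approximation solves a regular equation from $n$ noisy evaluations with residual $\sigma/\sqrt n$, and this constant is optimal. Games, conic programs and overparameterized models are often merely monotone and may have a continuum of solutions. We determine when the same constant is attainable for such problems if each sample is evaluated once. Suppose the mean operator has smoothness order $s>1$ and satisfies an error bound with exponent $q$. If $qs>1$, the minimax residual is $(1+o(1))\sigma/\sqrt n$, uniformly in the dimension. If $qs=1$, the rate survives but the constant is lost in general. If $qs<1$, every algorithm loses a factor of order at least $\sqrt{\log n}$. Our method adapts the mechanism of smoothing advantage learning: it takes small steps and enlarges each step before measuring its effect. As a consequence, one algorithm is efficient on all bounded monotone problems with analytic mean and semialgebraic constraints.

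## 1 Introduction

Many learning tasks ask for a solution of $0\in F(x)+H(x)$, where $F$ is observed with noise and $H$ encodes constraints or a regularizer. For a smooth equation with a stable root, the averaged iterate of Ruppert (1988) and Polyak and Juditsky (1992) satisfies $\sqrt n\,F(\bar x_n)\Rightarrow N(0,\Sigma)$, where $\Sigma$ is the noise covariance at the root. With $\sigma^2=\operatorname{tr}\Sigma$, its residual is $\sigma/\sqrt n$, as if all $n$ samples had been drawn at the root. We call a method with this residual *efficient*.

Efficiency has been extended in several directions. Duchi and Ruan (2021) treat nonlinear programs, and Davis, Drusvyatskiy and Jiang (2024) treat variational inequalities. Both assume an isolated solution that varies smoothly along an active manifold. Khamaru (2024) gives a non-asymptotic analysis under constraints, and Dereich and Kassing (2023) allow a smooth, stable manifold of minimizers.

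These results leave out most merely monotone problems, such as a matrix game with many equilibria or a degenerate semidefinite program. For such problems the known guarantees concern rates. Recursive regularization reaches $\sigma/\sqrt n$ up to logarithms in convex minimization (Allen-Zhu 2018; Foster et al. 2019) and min-max problems (Chen and Luo 2024); see also Ji, Lan and Zhu (2026). Analyses under error bounds have slower rates or carry logarithms or condition numbers (Hsieh et al. 2020; Cai et al. 2022). Foster et al. also prove that a logarithm is unavoidable in the worst case. To our knowledge, it has remained open where efficiency ends and this logarithm begins.

We locate that boundary using an idea from reinforcement learning. Smoothing advantage learning (SAL; Gan, Zhang and Tan 2022) enlarges small differences so that they survive estimation errors, and slows the update so that the enlargement stays under control. We call our version smoothed gap enlargement (SGE). It queries only feasible points and stores a constant number of vectors. We prove that it is efficient whenever $qs>1$, without uniqueness, strong monotonicity or an active manifold. We then show that no method is efficient over the whole class when $qs\le1$ and the class constants are large.

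## 2 Background

### 2.1 Notation and Problem Class

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Fix $s>1$, $q\in(0,1]$, $L\ge2$ and $0<\sigma\le L$, and put $p=\lceil s\rceil-1$. Constants $C$ depend only on $(s,q,L)$ and may change between lines.

Let $K\subset\mathbb R^d$ be closed and convex, with $B(0,1)\subseteq K\subseteq B(0,L)$. After a translation and scaling, any compact convex set has this form within its affine hull. Let $H$ be a known maximal monotone operator with domain in $K$, and let $F:K\to\mathbb R^d$ be monotone. Define

$$T=F+H,\quad S=T^{-1}(0),\quad D(x)=\operatorname{dist}(x,S),\quad \operatorname{res}(x)=\operatorname{dist}(0,T(x)).$$

In the interior of a smooth minimization problem, $\operatorname{res}$ is the gradient norm.

**Definition 2.1 (Problem class).** The class $\mathcal C(s,q,L,\sigma)$ consists of all such problems, in all dimensions, with the following properties.

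- **Smoothness.** $F$ is $L$-Lipschitz, $\|F\|\le L$, and $F$ has $p$ derivatives with $\|\nabla^pF(x)-\nabla^pF(y)\|\le L\|x-y\|^{s-p}$.
- **Error bound.** $D(x)\le L\|v\|^q$ for every $v\in T(x)$.
- **Oracle.** A query $y\in K$ returns $G(y)$. Given the past, $\mathbb EG(y)=F(y)$ and $\|G(y)-F(y)\|_2\le\sigma+LD(y)$.

Thus $\sigma$ bounds the noise on the solution set. Every query receives fresh noise, so a sample cannot be evaluated at two points.

**Definition 2.2 (Minimax residual).** Let $\mathcal R_n=\inf\sup\|\operatorname{res}(\hat x)\|_2$. The infimum is over randomized adaptive algorithms that output $\hat x$ after at most $n$ queries, and the supremum is over $\mathcal C(s,q,L,\sigma)$.

### 2.2 The Forward–Backward operator

The resolvent $J_\omega=(I+\omega H)^{-1}$ is nonexpansive and maps into $K$. It is the projection onto $K$ when $H$ is the normal cone $N_K$. The forward–backward operator is $x\mapsto J_\omega(x-\omega F(x))$.

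For any $z$ and small $\omega$, replacing $F(x)$ by $F(x)+x-z$ makes this operator a contraction of $K$. Hence $I+T$ is onto, and $T$ is maximal monotone. Its domain is bounded, so $S$ is nonempty, compact and convex.

### 2.3 The Smoothing Advantage Learning operator and its Relatives

Advantage learning adds a gap term to the Bellman operator $\mathcal T$ (Bellemare et al. 2016). Gan, Zhang and Tan also damp the backup:

$$Q_{k+1}=(1-\omega)Q_k+\omega\mathcal TQ_k+\alpha(Q_k-V_k),\qquad V_k=\max_aQ_k .$$

They show that action gaps are multiplied by $\omega/(\omega-\alpha)$, and that smoothing buys a smaller error bound with slower convergence.

The following form of their unrolled recursion is the one we use. Put $\lambda=1-\omega+\alpha$ and $B_{k+1}=\lambda B_k+(1-\lambda)V_k$. Sampled transition kernels $\hat P_k$ enter $Q_k$ through a running estimate $g_k$ of $PB_k$:

$$g_{k+1}=g_k+(1-\lambda)\Big[\hat P_k\Big(B_k+\frac{B_{k+1}-B_k}{1-\lambda}\Big)-g_k\Big].\tag{1}$$

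The gap between two slowly moving iterates is enlarged before the query, and the reply is scaled back afterwards. The signal is preserved while the noise shrinks.

The same extrapolation appears in optimization as implicit gradient transport (Arnold et al. 2019), with a higher-order version due to He (2024). We also borrow the following tools:

- high-order differences (Fabian 1967);
- recursive estimation of increments (Nguyen et al. 2017), with short steps to reduce its variance (Jin et al. 2024);
- one dominant batch (Frostig et al. 2015);
- proximal regularization (Rockafellar 1976).

## 3 Methods

Eq. (1) is unbiased because $P$ is linear. For nonlinear $F$, an over-enlarged gap creates bias and may leave $K$. We therefore enlarge each small gap to a fixed length $\rho$, move the queries slightly inward, and recover the increment by interpolation.

### 3.1 The Smoothed Gap Enlargement operator

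Let $0<\rho\le1/(2p)$, and let $\Lambda_0,\dots,\Lambda_p$ be the Lagrange polynomials for the nodes $0,\dots,p$. For $x,x'\in K$ put $t=\|x'-x\|$. If $0<t\le\rho$, define

$$y(a,b)=\big(1-(p+a)\rho\big)x+b\,\frac{\rho}{t}(x'-x),$$

$$\hat\Delta(x,x')=\sum_{i,j=0}^p\Lambda_i(-p)\big[\Lambda_j(t/\rho)-\Lambda_j(0)\big]\,G\big(y(i,j)\big).\tag{2}$$

If $t>\rho$, put $\hat\Delta=G(x')-G(x)$. If $t=0$, put $\hat\Delta=0$.

**Lemma 3.1.** The estimate $\hat\Delta$ uses at most $(p+1)^2$ queries, all in $K$, and

$$\|\mathbb E\hat\Delta-F(x')+F(x)\|\le C\rho^{s-1}t,\qquad \|\hat\Delta\|_2\le Ct/\rho .$$

All proofs are in the supplementary material.

A *round* of SGE has a batch size $m$, a length $\rho$ and an accuracy $\eta\in(0,1)$. These determine

$$\omega=\eta\rho^{s+1},\qquad \mu=\rho^{s-1}/\eta,\qquad N=1+\lceil2\rho^{-2s}\ln(1/\eta)\rceil .\tag{3}$$

The round starts from a center $x_0=c$ and lets $g_0$ be the mean of $m$ replies at $c$. For $k=0,\dots,N-1$ it computes

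$$x_{k+1}=J_\omega\big(x_k-\omega[g_k+\mu(x_k-c)]\big),\qquad g_{k+1}=g_k+\hat\Delta(x_k,x_{k+1}).\tag{4}$$

Its output $c^+=x_N$ is the next center. The first center is $J_1(0)$. As in SAL, a smaller $\omega$ slows the iteration and raises the enlargement factor $\rho/t$.

### 3.2 Convergence of One Round

Write $\xi=g_0-F(c)$ for the noise in the batch.

**Theorem 3.1 (Error propagation).** There are $\eta_0,C_1>0$, depending only on $(s,L)$, with the following property. If $\eta\le\eta_0$ and $v\in T(c)$, then some $v^+\in T(c^+)$ satisfies

$$v^++\mu(c^+-c)=-\xi+\zeta,\qquad \|\zeta\|_2\le C_1\eta(\|v\|_2+\|\xi\|_2).\tag{5}$$

Moreover,

$$\|v^+\|_2\le(1+C_1\eta)\|\xi\|_2+C_1\eta\|v\|_2+\mu\|D(c)\|_2.\tag{6}$$

The batch noise enters Eq. (6) with a coefficient close to one, and no condition number multiplies it. The last term is the cost of keeping the iterates close enough to the center for enlargement to be safe.

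### 3.3 Performance Bound for SGE

Suppose $qs>1$. Given a budget $n$, set

$$\theta=\frac{q-1/s}{6},\qquad \eta=n^{-\theta},\qquad \rho=(\eta^2n)^{-1/(2s)}.$$

Run $R=\lceil1/(2\theta)\rceil$ rounds with $m=\lceil\eta n\rceil$. Then run one round with $m=n-R\lceil\eta n\rceil-(R+1)(p+1)^2N$, and output its result $\hat x$. This schedule uses neither $L$ nor $\sigma$.

**Theorem 3.2 (Upper bounds).** For all $n\ge n_0(s,q,L)$:

1) If $qs>1$, SGE makes at most $n$ queries, and on every problem in the class

$$\|\operatorname{res}(\hat x)\|_2\le\frac{\sigma+Cn^{-(q-1/s)/12}}{\sqrt n}.$$

2) If $qs=1$, SGE with doubling batches gives $\|\operatorname{res}(\hat x)\|_2\le C/\sqrt n$.

The residual also has an explicit first-order description. Let $P_S$ be the projection onto $S$.

**Corollary 3.1.** Suppose $qs>1$. Let $c$, $\xi$ and $\hat v=v^+\in T(\hat x)$ belong to the last round, and put $z=c-\xi/\mu$. Then

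$$\|\hat v-\mu(z-P_Sz)\|_2=o(n^{-1/2}).$$

Suppose further that $S=\{x^*\}$ and that the replies are $G(y,Z_i)$, where the $Z_i$ are i.i.d. and $G(\cdot,Z)$ is mean-square continuous at $x^*$. Then $\sqrt n\,\hat v\Rightarrow N(0,\Sigma)$ with $\Sigma=\operatorname{Cov}G(x^*,Z)$.

**Remark 3.1.** If $T^{-1}$ is also single-valued near $0$ with derivative $B$ at $0$, the delta method gives $\sqrt n(\hat x-x^*)\Rightarrow N(0,B\Sigma B^\top)$. This is the optimal law of Davis, Drusvyatskiy and Jiang (2024), so SGE loses nothing on regular problems.

### 3.4 Sharpness of the Bound

**Theorem 3.3 (Lower bounds).** There is $L_0(s)$ such that the following hold for $L\ge L_0(s)$.

1) For all $q$ and $n$, $\mathcal R_n\ge\sigma/\sqrt{n+\pi^2\sigma^2}$.

2) Suppose $qs\le1$, and define

$$\epsilon(n)=\frac{\sigma}{2}\sqrt{\frac{\ln\lfloor L/8\rfloor}{n}}\ \text{ if }qs=1,\qquad \epsilon(n)=\frac\sigma4\sqrt{\frac{(1/s-q)\ln n}{n}}\ \text{ if }qs<1.$$

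Then $\mathcal R_n\ge\epsilon(n)/2$ for all large $n$.

3) Suppose $qs\le1$. For every sequence of algorithms with budgets $n$, there is one fixed problem in the class on which

$$\limsup_{n\to\infty}\|\operatorname{res}(\hat x_n)\|_2/\epsilon(n)\ge1/2 .$$

All three bounds already hold for one-dimensional convex minimization with Gaussian noise. Parts 2 and 3 build on the noisy binary search argument of Foster et al. (2019), which we adapt to the two exponents and nest across scales. Together, Theorems 3.2 and 3.3 give the following classification.

| Regime | Behavior of $\sqrt n\,\mathcal R_n/\sigma$ as $n\to\infty$ |
|---|---|
| $qs>1$ | converges to $1$ |
| $qs=1$ | bounded, and at least $\frac14\sqrt{\ln\lfloor L/8\rfloor}$ |
| $qs<1$ | at least of order $\sqrt{\ln n}$ |

**Remark 3.2.** The threshold compares two lengths. A residual of order $n^{-1/2}$ locates $S$ within $n^{-q/2}$. To the same accuracy, $F$ is a polynomial over distances of order $n^{-1/(2s)}$. If the first length is shorter, there is room to enlarge gaps. If it is longer, a solution can hide in many separate cells, and finding the right one costs a logarithm.

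## 4 Examples

We illustrate the results analytically and report no experiments. In this section the replies are $G(y,Z_i)$ with i.i.d. $Z_i$, and $G(\cdot,Z)$ is square-integrable and mean-square Lipschitz. The oracle condition then holds with $\sigma^2=\max_{x\in S}\operatorname{tr}\operatorname{Cov}G(x,Z)$, which we assume positive.

### 4.1 Polyhedral Problems

Suppose $F$ is affine and the graph of $H$ is a finite union of polyhedra. By Robinson (1981), there is $\kappa$ such that $T^{-1}(v)\subseteq S+\kappa\|v\|B(0,1)$ for all small $v$. Since $K$ is bounded, the error bound holds with $q=1$.

SGE with $s=2$ is therefore efficient on every zero-sum matrix game with sampled payoffs. The same holds for box-constrained Lagrangians of linear and convex quadratic programs, and for box-constrained Lasso problems with singular design. Ties and multiple solutions are allowed.

### 4.2 Analytic Problems

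Semidefinite constraints and flat losses can have small, unknown exponents $q$. The freedom to choose $s$ removes this difficulty.

**Corollary 4.1.** There is a sequence $s(n)\to\infty$, independent of the problem, with the following property. If $F$ is analytic near $K$ and $H$ has a semialgebraic graph, then SGE run with parameters $s=s(n)$ and $q=2/s(n)$ satisfies

$$\limsup_{n\to\infty}\sqrt n\,\|\operatorname{res}(\hat x)\|_2\le\sigma .$$

On bounded semialgebraic domains, this covers semidefinite and second-order cone programs of any degeneracy, and polynomial convex–concave games. It also covers logistic regression with bounded features and an $\ell_1$ or nuclear norm penalty.

## 5 Conclusion

Slow updates combined with enlarged gaps carry Polyak–Ruppert efficiency over to merely monotone problems with arbitrary solution sets. The condition $qs>1$ under which this works cannot be weakened for any algorithm.

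We have not determined the exact order of $\mathcal R_n$ below the threshold, or its constant at the threshold. SGE also needs its budget in advance, and its remainder decays slowly, so we make no claim about small samples.

## Supplementary material

### A.1 Proof of Lemma 3.1

Since $D\le2L$ on $K$, every reply has $\|G(y)\|_2\le C$. The case $t=0$ is trivial. If $t>\rho$, the estimate is unbiased and $\|\hat\Delta\|_2\le C\le Ct/\rho$.

Let $0<t\le\rho$ and $u=(x'-x)/t$. The point $y(i,j)$ is a convex combination of $x$ and $\frac{j}{p+i}u\in B(0,1)$, with weight $(p+i)\rho\le1$ on the latter. It therefore lies in $K$. Also $\|y(i,j)-x\|\le C\rho$.

Let $\kappa_{ij}$ be the weights in Eq. (2). Each $\Lambda_j$ is Lipschitz on $[0,1]$, so $|\kappa_{ij}|\le Ct/\rho$. This proves the bound on $\|\hat\Delta\|_2$.

Let $\Phi$ be the Taylor polynomial of $F$ at $x$ of degree $p$, so that $\|F(y)-\Phi(y)\|\le L\|y-x\|^s$ on $K$. The map $(a,b)\mapsto\Phi(y(a,b))$ has degree at most $p$ in each variable. Since $y(-p,0)=x$ and $y(-p,t/\rho)=x'$, interpolation gives

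$$\sum_{i,j}\kappa_{ij}\Phi(y(i,j))=\Phi(x')-\Phi(x).$$

The bias is thus at most $C(t/\rho)\rho^s+Lt^s\le C\rho^{s-1}t$. ∎

### A.2 Proof of Theorem 3.1

Put $\beta=\rho^{2s}\le1/4$. Eq. (3) gives

$$\omega\mu=\beta,\qquad \omega\rho^{s-1}=\eta\beta,\qquad \omega^2/\rho^2=\eta^2\beta.\tag{7}$$

Write $\delta_k=x_{k+1}-x_k$, $\hat\Delta_k=\hat\Delta(x_k,x_{k+1})$ and $r=\|v\|_2+\|\xi\|_2$. Let $\mathbb E_k$ condition on everything before the queries in $\hat\Delta_k$. This history determines $\delta_k$.

First, we show that the steps contract. Since $v-F(c)\in H(c)$, we have $c=J_\omega(c+\omega(v-F(c)))$. Nonexpansiveness of $J_\omega$ gives

$$\|\delta_0\|\le\omega\|v+\xi\|,\qquad \|\delta_{k+1}\|\le\|(1-\beta)\delta_k-\omega\hat\Delta_k\|.$$

By Lemma 3.1 and monotonicity of $F$, $\langle\delta_k,\mathbb E_k\hat\Delta_k\rangle\ge-C\rho^{s-1}\|\delta_k\|^2$. Expanding the square and using Eq. (7),

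$$\mathbb E_k\|\delta_{k+1}\|^2\le\big[(1-\beta)^2+C\eta\beta+C\eta^2\beta\big]\|\delta_k\|^2\le(1-\beta)\|\delta_k\|^2$$

when $\eta\le\eta_0$. Hence

$$\|\delta_k\|_2\le(1-\beta)^{k/2}\omega r.\tag{8}$$

Second, we bound the tracking error

$$e_k=g_k-F(x_k)-\xi=\sum_{i<k}\big(\hat\Delta_i-\mathbb E_i\hat\Delta_i\big)+\sum_{i<k}\big(\mathbb E_i\hat\Delta_i-F(x_{i+1})+F(x_i)\big).$$

The first sum is a martingale. By Lemma 3.1 and Eq. (8), its second moment is at most $C\omega^2r^2/(\rho^2\beta)=C\eta^2r^2$. The second sum has $L^2$ norm at most

$$C\rho^{s-1}\omega r\sum_{i\ge0}(1-\beta)^{i/2}\le 2C\rho^{s-1}\omega r/\beta=2C\eta r.$$

Thus $\|e_k\|_2\le C\eta r$ for every $k$.

Last, the definition of the resolvent shows that

$$v^+:=F(x_N)-\delta_{N-1}/\omega-g_{N-1}-\mu(x_{N-1}-c)\in T(x_N).$$

The identity in Eq. (5) then holds with

$$\zeta=F(x_N)-F(x_{N-1})-e_{N-1}-(1-\beta)\delta_{N-1}/\omega .$$

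By Eq. (8) and the choice of $N$, $\|\delta_{N-1}\|_2\le\eta\omega r$. Since $\omega\le1$, this gives $\|\zeta\|_2\le C_1\eta r$.

Let $\bar c=P_Sc$. Monotonicity of $T$ gives $\langle v^+,c^+-\bar c\rangle\ge0$, so

$$\|v^+\|\le\|v^++\mu(c^+-\bar c)\|=\|\zeta-\xi+\mu(c-\bar c)\|.$$

Taking $L^2$ norms proves Eq. (6). ∎

### A.3 Proof of Theorem 3.2

The first center $c_0=J_1(0)$ has $v_0=F(c_0)-c_0\in T(c_0)$, with $\|v_0\|\le2L$. Let $v_j$ be the vector supplied by Theorem 3.1 after round $j$, and put $a_j=\|v_j\|_2$.

By the error bound and Jensen's inequality, the center of round $j$ has $\|D(c)\|_2\le La_{j-1}^q$. Its batch therefore has $\|\xi\|_2\le(\sigma+L^2a_{j-1}^q)/\sqrt m$. Eq. (6) becomes

$$a_j\le(1+C_1\eta)\frac{\sigma+L^2a_{j-1}^q}{\sqrt m}+C_1\eta a_{j-1}+L\mu a_{j-1}^q.\tag{9}$$

*Part 1.* For large $n$ we have $\eta\le\eta_0$ and $\rho\le1/(2p)$. Moreover $N\le2+2\eta^2n\ln(1/\eta)\le2+\eta n$. The last batch thus has size $m\ge(1-C\eta)n\ge\eta n$, and the total number of queries is at most $n$ by construction.

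Put $\tau=(\eta n)^{-1/2}$. We have $\mu=\eta^{-2+1/s}n^{-1/2+1/(2s)}$ and $n^{-(q-1/s)/2}=\eta^3$. Hence, in every round,

$$m^{-1/2}\le\tau\le\mu,\qquad \mu\tau^q=\eta^{1+1/s-q/2}n^{-1/2}\le\eta\tau .$$

Since $t^q\le1+t$ for $t\ge0$, every $a\ge0$ satisfies

$$\mu a^q\le\eta(a+\tau).\tag{10}$$

Substituting into Eq. (9) gives

$$a_j\le\sigma/\sqrt m+C\eta(a_{j-1}+\tau).$$

Take $n$ so large that $C\eta\le1/2$. The first $R$ rounds give $a_R\le(C\eta)^Ra_0+C\tau\le C\tau$, because $R$ is a constant and $\eta^R\le n^{-1/2}$. The last round gives

$$a_{R+1}\le\frac{\sigma}{\sqrt{(1-C\eta)n}}+C\eta\tau\le\frac{\sigma+C\sqrt\eta}{\sqrt n}.$$

This is the claim, since $\operatorname{res}(\hat x)\le\|v_{R+1}\|$.

*Part 2.* Fix $\eta\le\min\{\eta_0,1/2\}$ with $\sqrt2\,C_1\eta\le1/2$. In round $j$ use $m_j=2^{j+j_0}$ and $\rho=m_j^{-1/(2s)}$, where the constant $j_0$ ensures $\rho\le1/(2p)$. Since $q=1/s$, we have $\mu=m_j^{-(1-q)/2}/\eta$. For $b_j=\sqrt{m_j}\,a_j$, Eq. (9) gives

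$$b_j\le C(1+b_{j-1}^q)+b_{j-1}/2.$$

As $q<1$, it follows that $b_j\le C$. Round $j$ costs at most $Cm_j$ queries, so the last round that fits in the budget has $m_j\ge n/C$. ∎

### A.4 Proof of Theorem 3.3

Throughout, $K=[-1,1]$ and $H=N_K$, and the noise is independent $N(0,\sigma^2)$.

*Part 1.* Let $F(x)=x-\vartheta$ with $|\vartheta|\le1$. Then $\operatorname{res}(x)\ge|x-\vartheta|=D(x)$ and $D\le2$, so the problem is in the class. The replies are equivalent to $n$ independent $N(\vartheta,\sigma^2)$ observations.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes mean squared error below by $(n/\sigma^2+I)^{-1}$, where $I$ is the Fisher information of the prior. The prior density $\cos^2(\pi\vartheta/2)$ on $[-1,1]$ has $I=\pi^2$.

*Parts 2 and 3.* First, we construct a random problem. Put $\epsilon_0=1$ and $\epsilon_j=\epsilon(n_j)$ for $j\ge1$, and define

$$w_j=\epsilon_j^{1/s},\qquad \ell_j=L\epsilon_j^q/4,\qquad M_j=\lfloor\ell_j/(2w_j)\rfloor=\lfloor L\epsilon_j^{q-1/s}/8\rfloor .$$

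Here $n_1$ is any sufficiently large integer. The later $n_j$ grow fast enough that $\epsilon_{j+1}\le\epsilon_j/2$ and $\ell_{j+1}\le w_j$ for all $j\ge0$. For $L\ge128$ and $j\ge1$,

$$M_j\ge16,\qquad n_j\epsilon_j^2\le\tfrac14\sigma^2\ln M_j.\tag{11}$$

If $qs=1$, the second relation is an equality. If $qs<1$, it holds for large $n_j$ because $\ln M_j\sim\frac12(1/s-q)\ln n_j$.

Set $I_0=K$, $\vartheta_0=0$ and $I_{j+1}=[\vartheta_j-\ell_{j+1},\vartheta_j+\ell_{j+1}]$. For $j\ge1$, pack $M_j$ disjoint open cells of radius $2w_j$ into $I_j$, and let $\vartheta_j$ be the center of a uniformly random cell. The intervals $I_j$ are nested and shrink to a point $x^*$.

Fix a nondecreasing function $\chi$ that is $C^\infty$ away from $0$. We require that it vanish on $(-\infty,0]$, equal $2t^s$ for small $t>0$, be at least $t^s$ on $[0,1]$, and equal $1$ on $[1,\infty)$. Define $F=\sum_{j\ge0}f_j$ on $K$, where

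$$f_j(x)=\epsilon_j\operatorname{sign}(x-\vartheta_j)\,\chi\Big(\frac{|x-\vartheta_j|-\ell_{j+1}}{w_j}\Big).$$

Each $f_j$ is nondecreasing and vanishes on $I_{j+1}$. It has absolute value $\epsilon_j$ wherever $|x-\vartheta_j|\ge2w_j$. So $F$ is monotone, $F(x^*)=0$ and $|F|\le2$.

Second, we check smoothness. For $1\le i\le p$, $|f_j^{(i)}|$ is at most a constant times $\epsilon_j^{1-i/s}$, so the series converges in $C^p$. Since $\epsilon_jw_j^{-s}=1$, each $f_j^{(p)}$ has an $(s-p)$-Hölder constant depending only on $s$.

The derivatives of $f_j$ up to order $p$ vanish outside $I_j\setminus I_{j+1}$, and these sets are disjoint. Hence at most one term contributes to $F'(x)$, and at most two contribute to $F^{(p)}(x)-F^{(p)}(y)$. The smoothness condition follows for $L\ge L_0(s)$.

Third, we check the error bound. Let $x\in I_j\setminus I_{j+1}$, $v\in T(x)$ and $t=\operatorname{dist}(x,I_{j+1})\le2\ell_j$. Every nonzero $f_i(x)$ and every nonzero normal vector at $x$ has the sign of $x-x^*$. Therefore

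$$|v|\ge|f_j(x)|+|f_{j+1}(x)|\ge\min\{\epsilon_j,t^s\}+\epsilon_{j+1}.$$

If $t\le w_j\le1$, then $t\le t^{sq}\le|v|^q$. Otherwise $|v|\ge\epsilon_j$, and $t\le2\ell_j\le\frac L2|v|^q$. In both cases

$$|x-x^*|\le t+2\ell_{j+1}\le L|v|^q .$$

So every realization belongs to the class.

Last, fix $j\ge1$ and an algorithm with budget $n_j$, and condition on $\vartheta_1,\dots,\vartheta_{j-1}$. Every realization of $F$ is uniformly within $2\epsilon_j$ of $\sum_{i<j}f_i$. By the chain rule, the Kullback–Leibler divergence between the transcripts under these two functions is at most $2n_j\epsilon_j^2/\sigma^2$. By Eq. (11), the mutual information $\mathcal I$ between $\vartheta_j$ and the transcript is therefore at most $\frac12\ln M_j$.

Fano's inequality shows that the output misses the cell of $\vartheta_j$ with probability at least $1-(\mathcal I+\ln2)/\ln M_j\ge1/4$. Outside that cell the residual is at least $\epsilon_j$. Thus

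$$\mathbb E_F\,\pi_j(F)\ge1/4,\qquad \pi_j(F)=\mathbb P\big(\operatorname{res}(\hat x_{n_j})\ge\epsilon_j\mid F\big).$$

Taking $j=1$ and $n_1=n$ proves part 2. By the reverse Fatou lemma, $\mathbb E_F\limsup_j\pi_j(F)\ge1/4$. Hence some fixed $F$ has $\limsup_j\pi_j(F)\ge1/4$, which proves part 3. ∎

### A.5 Proofs of the Corollaries

*Corollary 3.1.* By Eqs. (5) and (10) and the bounds on $a_R$ and $a_{R+1}$, each of $\|\zeta\|_2$, $\mu\|D(c)\|_2$ and $\mu\|D(\hat x)\|_2$ is at most $C\eta\tau=o(n^{-1/2})$. Also $\|\xi\|_2\le Cn^{-1/2}$.

Put $z'=z+\zeta/\mu$ and $u=P_Sz'$. Eq. (5) reads $\hat v=\mu(z'-\hat x)$, so monotonicity gives $\langle z'-\hat x,\hat x-u\rangle\ge0$. The projection inequality gives $\langle z'-u,P_S\hat x-u\rangle\le0$. Together they yield

$$\|\hat x-u\|^2\le\langle z'-u,\hat x-u\rangle\le\langle z'-u,\hat x-P_S\hat x\rangle\le D(z')D(\hat x).$$

Since $\mu D(z')\le\mu D(c)+\|\xi\|+\|\zeta\|$, the Cauchy–Schwarz inequality gives

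$$\|\hat v-\mu(z'-P_Sz')\|_2^2\le\mu\|D(z')\|_2\cdot\mu\|D(\hat x)\|_2=o(1/n).$$

The map $I-P_S$ is nonexpansive, so replacing $z'$ by $z$ costs at most $\|\zeta\|_2$. This proves the first claim.

If $S=\{x^*\}$, then $\mu(z-x^*)=-\xi+\mu(c-x^*)$, so $\hat v=-\xi+o_P(n^{-1/2})$. Given $c$, the difference between $\sqrt m\,\xi$ and $m^{-1/2}\sum_i(G(x^*,Z_i)-F(x^*))$, summed over the last batch, has second moment at most $\mathbb E_Z\|G(c,Z)-G(x^*,Z)\|^2$. This tends to zero in probability. The central limit theorem and $m/n\to1$ finish the proof. ∎

*Corollary 4.1.* We use the Łojasiewicz inequality (Bierstone and Milman 1988, Theorem 6.4). It states that if $f,g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|\le A|f|^{q_0}$ for some $A,q_0>0$.

Apply it to $f=\|v\|$ and $g=D(x)$ on $\{(x,v):v\in T(x),\ \|v\|\le1\}$. For $\|v\|>1$, use $D\le\operatorname{diam}K$. The error bound then holds for every $q\le q_0$ with one constant.

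Cauchy's estimates give $\|\nabla^jF\|\le A_1^{j+1}j!$ on $K$ for some $A_1$. The problem therefore lies in $\mathcal C(s,2/s,s^{2s},\sigma)$ for all large integers $s$.

Let $C(s)$ and $n_0(s)$ be the constants of Theorem 3.2 for this class. They depend only on $s$. Choose integers $s(n)\to\infty$ so slowly that $n\ge n_0(s(n))$ for all large $n$ and $C(s(n))\,n^{-1/(12s(n))}\to0$. Theorem 3.2 then gives the claim. ∎
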